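# On the complexity of finding stationary points of Lipschitz functions in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized algorithms that see exact gradients, but no function values, of a 1-Lipschitz function on the plane with objective gap at most one. We prove that, for small $\varepsilon$ and $\delta\varepsilon$, coming within distance $\delta$ of an $\varepsilon$-stationary point takes $\Omega(\varepsilon^{-2}\log\frac1{\delta\varepsilon})$ queries. If the function is also $\beta$-smooth, with $\beta\ge\exp(C\log^3(1/\varepsilon))$, then finding an $\varepsilon$-stationary point takes $\Omega(\varepsilon^{-2}\log\beta)$ queries. Both bounds are tight up to the power of the logarithm. In dimension one, or with function values, the dependence on $\varepsilon$ drops to $1/\varepsilon$.

## 1 Introduction

We consider the search for an *$\varepsilon$-stationary point* of a non-convex function $f:\mathbb R^d\to\mathbb R$, that is, a point where $\|\nabla f\|<\varepsilon$, by an algorithm that can only evaluate $\nabla f$.

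Chewi, Bubeck and Salim (2023) settled this problem on the line. For 1-smooth functions with $f(0)-\inf f\le1$, deterministic algorithms need $\Theta(1/\varepsilon^2)$ queries. Random sampling followed by bisection needs only $O(1/\varepsilon)$.

Their randomized algorithm barely uses smoothness. Let $\mathcal F_\beta$ be the class of 1-Lipschitz, $\beta$-smooth functions with $f(0)-\inf f\le1$, and suppose that $d=1$ and $f'(0)\le-\varepsilon$. The average of $f'$ over $[0,2/\varepsilon]$ is at least $-\varepsilon/2$. A random point of this interval therefore has $f'>-\varepsilon$ with probability at least $\varepsilon/4$, and bisection finishes the search. The total cost is $O(1/\varepsilon+\log\beta)$, so even a huge $\beta$ does no harm.

Chewi, Bubeck and Salim conjectured that the advantage of randomness disappears in dimension two, and that $\Omega(1/\varepsilon^2)$ queries are needed there. For $\beta=1$ this is false, since Zhou, Sugiyama and Suzuki (2026) achieve $\widetilde O(\varepsilon^{-4/3})$. Their bound, however, grows polynomially with $\beta$. We ask whether any planar algorithm can beat $1/\varepsilon^2$ while depending on $\beta$ only through its logarithm. The answer is no.

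| Dimension | Oracle | Complexity | Lower bound | Upper bound |
|---|---|---|---|---|
| 1 | values and gradients | $\widetilde\Theta(1)$ | trivial | Chewi et al. |
| 1 | gradients | $\widetilde\Theta(1/\varepsilon)$ | Chewi et al. | as above |
| 2 | values and gradients | $\widetilde\Theta(1/\varepsilon)$ | Hollender and Zampetakis | Theorem 3 |
| 2 | gradients | $\widetilde\Theta(1/\varepsilon^2)$ | **Corollary 2** | Theorem 3 |

*Table 1. Randomized complexity over $\mathcal F_\beta$ for $\beta\ge\exp(C\log^3(1/\varepsilon))$, up to powers of $\log\beta$.*

**Our contributions.** Our main result is the lower bound in the last row of Table 1. It also holds in every dimension $d\ge2$, by ignoring the extra coordinates.

- **The conjectured rate holds for Lipschitz functions.** In the plane, $\Omega(1/\varepsilon^2)$ gradients are needed even to come within distance one of an $\varepsilon$-stationary point. Our hard functions are smooth, with $\beta$ quasi-polynomial in $1/\varepsilon$.
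- **The costs multiply.** On the line one pays $1/\varepsilon$ once, and then one query for each bit of the solution. In the plane, each bit costs $\Omega(1/\varepsilon^2)$.
- **A quadratic separation between oracles.** Function values reduce the planar cost to $\widetilde O(1/\varepsilon)$. Higher derivatives do not help: the lower bound holds even if a query returns the germ of $\nabla f$ at the query point.

**Related works.** For 1-smooth functions, randomized lower bounds of order $1/\varepsilon^2$ are known, even with function values, in high dimension (Carmon et al., 2020), for $d\ge7$ (Zhou, Liu and Suzuki, 2026), and up to logarithms for $d=6$ (Ou et al., 2026). In the plane, the published lower bounds that we know of have order at most $1/\varepsilon$ (Chewi et al., 2023; Hollender and Zampetakis, 2023, Theorem 3.2 and Remark 1).

For $\alpha$-Hölder gradients, the randomized gradient-only rate on the line is $1/\varepsilon$ for every $\alpha$ (Zhou and Suzuki, 2026). The planar upper bound of Zhou, Sugiyama and Suzuki has exponent $\frac{2+2\alpha}{1+2\alpha}$. Our result treats the endpoint $\alpha=0$.

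For Lipschitz functions, approaching a stationary point is exponentially hard in the dimension (Kornowski and Shamir, 2022). Deterministic gradient-only methods have no finite guarantee (Jordan et al., 2023), even for the weaker Goldstein criterion studied by Zhang et al. (2020).

Our construction borrows corrugations at rapidly decreasing scales from Nash (1954), random increments from Bakhvalov (1959), and the use of randomly wandering paths from Bubeck and Mikulincer (2020). The problem that it finally hides is noisy binary search (see Karp and Kleinberg, 2007).

**Conventions and notation.** By $\beta$-smooth we mean that the gradient is $\beta$-Lipschitz. The class $\mathcal F_\infty$ only requires a continuous gradient. A point is *$(\delta,\varepsilon)$-near-stationary* if it lies within distance $\delta$ of an $\varepsilon$-stationary point. Throughout,
$$T=\log\frac1{\delta\varepsilon}.$$
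Randomized algorithms must succeed with probability at least $1/2$ on each function. All constants are absolute, and $o(1)$ refers to $\varepsilon\to0$, uniformly in $T\ge2$.

## 2 Results

This section describes the hard functions and the algorithm, and states the theorems. The proofs are in Appendix A.

### 2.1 Lower bound for randomized algorithms

We start from $2\varepsilon|z_1-a|$ with $a$ random. If gradients carried fresh noise of constant size, each bit of $a$ would cost $1/\varepsilon^2$ queries. We can imitate such noise by adding a rough random function, which we call a *mask*. On the line, a mask creates stationary points everywhere.

In the plane, we can remove these points by adding a steep triangular *wave* in the other coordinate. This fails near the creases of the wave, so the mask must be switched off there. If a crease occupies a fraction $1/R$ of a period, then bisection finds it with $\log R$ queries and exposes the hidden slope.

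We therefore stack waves in alternating directions, with slopes $g_j$ that grow geometrically from $2\varepsilon$ to a constant, and put a mask after each wave. Reading the sign of wave $j$ through the last mask costs $g_j^{-2}$ queries, so finding one of its creases costs $g_j^{-2}\log R$. At the crease, the algorithm sees one sample with noise of roughly the size $g_{j-1}$. Such a sample is worth only about $g_{j-1}^{-2}$ ordinary queries, so the search does not pay. We also bend the creases at random, so that they cannot be followed to collect more samples.

**Parameters.** The constants $C_1,C_2\ge1$ are specified below, and $C_3$ is chosen in Lemma 9. Put
$$\Lambda=\log\frac T{\varepsilon^2},\qquad R=\lceil e^{C_3\Lambda^2}\rceil,\qquad K=40C_1C_2,$$
$$g_j=2\varepsilon K^j,\qquad b_j=\delta\varepsilon R^{-9j-1},\qquad w_j=b_j/R^5 .$$
Let $m$ be the largest index with $g_m\le1/2$. Then $m\le\Lambda$ and $g_{m-1}=\Omega(1)$. Let $e_j=(1,0)$ for even $j$ and $e_j=(0,1)$ for odd $j$.

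Fix a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\chi(t-k)=1$. For a vertex $v$ of a grid $s\mathbb Z^2$, write $\chi_v(z)=\chi(\frac{z_1-v_1}s)\chi(\frac{z_2-v_2}s)$. For a standard Gaussian $G$, let $\bar G$ be its projection onto $[-10\sqrt\Lambda,10\sqrt\Lambda]$. We say that $G$ is *clipped* if $\bar G\ne G$. All the random choices below are independent.

**Waves.** Draw $a$ uniformly from $[0,\frac1{4\varepsilon}]$. Let $\rho\ge0$ be smooth, with $|\rho'|\le1$ and $\rho(t)=|t|$ for $|t|\ge1$. Set
$$W_0=g_0b_0\,\rho\Big(\frac{z_1-a}{b_0}\Big),\qquad \widehat W_0=\nabla W_0,\qquad d_0=\frac{|z_1-a|}{b_0}.$$

For $1\le j\le m$, tile the plane by squares centred at the vertices of $R^3b_j\mathbb Z^2$. Group these squares periodically into $R\times R$ blocks, choosing uniformly among the $R^2$ translates. The blocks are the *cells of level $j$*, and they have side $w_{j-1}$. Give each vertex a uniform $U_v\in[0,R]$ and each cell $Q$ a uniform *offset* $\theta_Q\in[0,1]$. Writing $Q(v)$ for the cell of $v$, define the phase
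$$p_j(z)=\frac{\langle e_j,z\rangle}{Rb_j}+\sum_v\chi_v(z)\,(U_v+\theta_{Q(v)}).$$
Let $\omega$ be a smoothed triangular wave of period one. Precisely, $|\omega|,|\omega'|\le1$ and $|\omega''|=O(R)$, and $|\omega'|=1$ at distance at least $1/R$ from $\frac12\mathbb Z$. Set
$$W_j=g_jRb_j\,\omega(p_j),\qquad \widehat W_j=g_j\,\omega'(p_j)\,e_j,\qquad d_j=R\operatorname{dist}(p_j,\tfrac12\mathbb Z).$$
For every $j\ge0$ we have $\nabla W_j=\widehat W_j+O(1/R)$, and $\widehat W_j=\pm g_je_j$ where $d_j\ge1$.

**Masks.** For $0\le j\le m$, the mask $M_j$ has coefficients $\xi_{v,\alpha,k}$ indexed by $v\in\frac{b_j}R\mathbb Z^2$, $\alpha\in\{1,2\}$ and $k\in\mathbb Z$:
$$M_j(z)=\sum_v\chi_v(z)\sum_{\alpha}\int_{v_\alpha}^{z_\alpha}\sum_k\xi_{v,\alpha,k}\,\chi(t/w_j-k)\,dt .$$
There is a constant $C_1$ with $\|\nabla M_j\|\le C_1\sup|\xi|$. The *weight* of a coefficient at $z$ is $\chi_v(z)\chi(z_\alpha/w_j-k)$, and the coefficient is *active* at $z$ if its weight is nonzero. For each $\alpha$ the weights sum to one, and at most 16 coefficients are active in all. Given numbers indexed like the coefficients, their *average at $z$* is the vector whose entry $\alpha$ is their weighted sum over $v$ and $k$.

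For $j<m$, the coefficients are independent copies of $\sigma_j\bar G$, where
$$\sigma_j=\frac{g_j}{100C_1\sqrt\Lambda}.$$
Let $\widehat M_j(z)$ be the average at $z$ of the unclipped numbers $\sigma_jG$. Put $\Gamma=\sum_{j<m}(\widehat W_j+\widehat M_j)$.

The last mask replaces $\Gamma$ by bounded random estimates of it. For each index $(v,\alpha,k)$, draw a Gaussian $G$ and an integer $\nu\ge0$ with $\mathbb P(\nu=l)=\frac34\,4^{-l}$. Form the *observation* and the estimate
$$S=\frac{\Gamma(v)_\alpha}{2g_{m-1}}+2^{-\nu/2}G,\qquad X=2g_{m-1}H_\nu(S).$$
The functions $H_l$ come from Lemma 5. They are bounded by $C_2$, and they make $X$ an unbiased estimate of $\Gamma(v)_\alpha$ whenever $|\Gamma(v)_\alpha|\le2g_{m-1}$. The coefficient of $M_m$ is $X-\mathbb E[X\mid\Gamma]$. With these choices, $\|\nabla M_j\|\le g_j/10$ for every $j\le m$.

**The hard function.** Let $\varphi:\mathbb R\to[0,1]$ be smooth, vanish exactly on $(-\infty,0]$, and equal one on $[1,\infty)$. With $W_{m+1}=0$, define
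$$\kappa_j=\prod_{i\le j}\varphi(d_i-j-1),\qquad f=W_0+\sum_{j=0}^m\kappa_j\,(M_j+W_{j+1}).$$
An exact oracle could still leak information through tiny error terms. To hide them, let $h=b_m/R^6$, let $B_v$ be the tensor-product quadratic B-spline centred at $v\in h\mathbb Z^2$, and set
$$f^*=\sum_{v\in h\mathbb Z^2}\big(f(v)+hR^{-1/6}\,\bar G_v\big)B_v .$$

Appendix A.2 uses the random function $f^*$ to prove the following.

**Theorem 1.** *There are $c,C>0$ with the following property. Let $\varepsilon\le c$, $T\ge C$ and $\log\beta\ge T+C\log^3(T/\varepsilon^2)$, where $\beta=\infty$ is allowed. A randomized algorithm that finds a $(\delta,\varepsilon)$-near-stationary point of every $f\in\mathcal F_\beta$ on $\mathbb R^2$ from gradients alone makes at least $cT/\varepsilon^2$ queries.*

A point is *$(\delta,\varepsilon)$-Goldstein stationary* if some convex combination of gradients from its $\delta$-ball has norm at most $\varepsilon$.

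**Corollary 2.** *There are $c,C>0$ such that, for $\varepsilon\le c$, randomized gradient-only algorithms on $\mathbb R^2$ need*

1. *$\Omega(\varepsilon^{-2}\log\beta)$ queries to find an $\varepsilon$-stationary point over $\mathcal F_\beta$, if $\exp(C\log^3\frac1\varepsilon)\le\beta<\infty$;*
2. *$\Omega(\varepsilon^{-2}\log\frac1\delta)$ queries to find a $(\delta,\varepsilon)$-Goldstein stationary point over $\mathcal F_\infty$, if $\delta\le\exp(-C\log^3\frac1\varepsilon)$.*

### 2.2 A nearly optimal randomized algorithm

The upper bound adapts known methods. We run the parallel trap of Hollender and Zampetakis (2023), which builds on Bubeck and Mikulincer (2020). Like Zhou, Sugiyama and Suzuki (2026), we recover differences of values by random line integration. The only change is to control the errors by the Lipschitz constant.

> **Algorithm: LipschitzTrap**
>
> Set $J=2\lceil(T+\log9)/\log\frac32\rceil$, $\gamma=\frac{\varepsilon}{25J}$ and $\varepsilon_t=\frac\varepsilon2+12t\gamma$. Start from $x_0=0$ and $D_0=[-3/\varepsilon,3/\varepsilon]^2$. For $t=0,\dots,J-1$:
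>
> 1. Let $r$ be the length of a longest side of $D_t$. Let $E$ be the union of the two segments across $D_t$ that cut this side into thirds.
> 2. Compute a continuous estimate $F(y)$ of $f(y)-f(x_t)$ on $E$, with error at most $\gamma r$.
> 3. Let $E'=\{y\in E:F(y)+\gamma r\le-\varepsilon_t\|y-x_t\|\}$. If $E'$ is empty, set $x_{t+1}=x_t$. Otherwise let $x_{t+1}$ minimize $F$ on $E'$.
> 4. Cut $D_t$ along the segment farther from $x_{t+1}$. Let $D_{t+1}$ be the part containing $x_{t+1}$.
>
> Output $x_J$.

**Theorem 3.** *Let $\varepsilon\le1$, $T\ge2$ and $f\in\mathcal F_\infty$ on $\mathbb R^2$. With probability at least $1/2$, LipschitzTrap finds a $(\delta,\varepsilon)$-near-stationary point using $O(\varepsilon^{-2}T^3\log T)$ gradients. It can also be run deterministically with $O(T^2/\varepsilon)$ function values.*

For $f\in\mathcal F_\beta$, every $(\frac\varepsilon{2\beta},\frac\varepsilon2)$-near-stationary point is $\varepsilon$-stationary. This gives the planar upper bounds in Table 1.

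## 3 Conclusion

For Lipschitz functions, the $1/\varepsilon$ rate of random search is special to the line. In the plane the optimal exponent for gradient-only algorithms is two. Two questions remain about our bounds.

- **What is the right power of $T$?** We place the complexity between $T/\varepsilon^2$ and $T^3\log T/\varepsilon^2$. The gap arises because the trap accumulates error over $T$ scales.
- **Does $\Omega(\varepsilon^{-2}\log\beta)$ hold when $\beta$ is a large power of $1/\varepsilon$?** Our proof needs quasi-polynomial $\beta$, because it uses about $\log(1/\varepsilon)$ widely separated scales.

## Appendix A. Proofs

### A.1 Preliminaries

For an event $\mathcal E$ and $\lambda>0$, the Donsker–Varadhan inequality gives
$$\lambda P(\mathcal E)\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^{\lambda1_{\mathcal E}}\le\mathrm{KL}(P\|P')+e^\lambda P'(\mathcal E).\tag{1}$$
We also use a standard fact about adaptive Gaussian measurements.

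**Lemma 4.** *Let $\mathbf G$ be a sequence of independent standard Gaussians. Suppose that each query of a deterministic algorithm receives the reply $A\mathbf G+\mu$ under $P$ and $A\mathbf G+\mu'$ under $P'$. Here $A,\mu,\mu'$ depend on the query and its index, and $A$ has finitely many nonzero entries. Assume that some vector $u$ satisfies $Au=\mu-\mu'$ for each of the first $k$ queries, and let $u_k$ be the shortest one.*

*Given the earlier replies, the two laws of reply $k$ have divergence $\frac12\|u_k-u_{k-1}\|^2\le\frac12\|u_k\|^2$. If a rule depending on the queries halts the run after a bounded number $\tau$ of replies, then $\mathrm{KL}(P\|P')=\frac12\mathbb E_P\|u_\tau\|^2$.*

*Proof.* Let $V_k$ be the span of the rows of the first $k$ matrices. Then $u_k\in V_k$, and its projection onto $V_{k-1}$ is $u_{k-1}$. The first $k$ replies encode the projection onto $V_k$ of $\mathbf G+u_k$ under $P$, and of $\mathbf G$ under $P'$. The new part is the component in $V_k\cap V_{k-1}^\perp$. Given the past, it is Gaussian with identity covariance and mean $u_k-u_{k-1}$ or $0$. The chain rule and the orthogonality of these increments give the last claim. ∎

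The next lemma uses randomized telescoping, in the spirit of Nacu and Peres (2005) and Rhee and Glynn (2015).

**Lemma 5.** *There are functions $H_0,H_1,\dots$, all bounded by one constant $C_2$, such that $\mathbb E H_\nu(t+2^{-\nu/2}G)=t$ for $|t|\le1$. Moreover, $\mathbb E2^\nu=3/2$.*

*Proof.* Let $\psi$ be smooth and compactly supported, with $\psi(t)=t$ on $[-1,1]$. Let $\mathsf P_s$ denote convolution with $\mathcal N(0,s)$. Put
$$\psi_l=\psi-2^{-l-1}\psi'',\qquad q_0=\psi_0,\qquad q_l=\psi_l-\mathsf P_{2^{-l}}\psi_{l-1}\quad(l\ge1).$$
Since $\mathsf P_s\psi=\psi+\frac s2\psi''+O(s^2)$ and $\mathsf P_s\psi''=\psi''+O(s)$, we have $\|q_l\|_\infty=O(4^{-l})$. Also, $\sum_{l\le n}\mathsf P_{2^{-l}}q_l=\mathsf P_{2^{-n}}\psi_n\to\psi$. Take $H_l=q_l/\mathbb P(\nu=l)$. The last claim is a geometric sum. ∎

### A.2 Proof of Theorem 1

Fix an algorithm that makes at most $N\le cT/\varepsilon^2\le e^\Lambda$ queries. Note that $R$ exceeds every fixed power of $e^\Lambda$ when $\varepsilon$ is small.

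We first check that the construction is admissible.

**Lemma 6.** *Every realization of $f^*$ belongs to $\mathcal F_\beta$, and its $\varepsilon$-stationary points satisfy $|z_1-a|\le b_0$.*

*Proof.* We have $\|\nabla\kappa_j\|=O(1/b_j)$ and $|M_j|+|W_{j+1}|=O(b_j/R)$. Hence
$$\nabla f=\widehat W_0+\sum_{j=0}^m\kappa_j\,(\nabla M_j+\widehat W_{j+1})+O(m/R).\tag{2}$$
Since $K\ge40$, this gives $\|\nabla f\|\le1.1\sum_jg_j+o(1)\le0.6$.

Suppose that $d_0(z)>1$, and let $j$ be the largest index with $\kappa_j(z)>0$. Then $d_i(z)>j+1$ for all $i\le j$. So $\widehat W_j(z)=\pm g_je_j$, and its coefficient in (2) is one. The next wave is orthogonal to $e_j$. Therefore
$$|\langle e_j,\nabla f(z)\rangle|\ge g_j-0.1g_j-1.1\sum_{i<j}g_i-o(\varepsilon)\ge1.6\varepsilon .$$

Differentiating once more gives $\|\nabla^2f\|=O(1/w_m)=O(\frac1{Rh})$. Each partial derivative of a B-spline sum is a convex combination of difference quotients of nearby coefficients. It follows that $f^*-f=o(1)$, that $\nabla f^*-\nabla f=O(R^{-1/6}\sqrt\Lambda)=o(\varepsilon)$, and that $f^*$ is $O(1/h)$-smooth. Here $\log(1/h)=T+(9m+7)\log R=T+O(\Lambda^3)$.

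Finally, $f^*=2\varepsilon|z_1-a|+o(1)$ uniformly, so its gap is at most $\frac12+o(1)$. ∎

**A Gaussian oracle.** Let $Z_j=\{d_j<m+2\}$. Call a point *bare* if it lies in some $Z_j$. If $z\notin Z_0\cup\dots\cup Z_l$, then $\kappa_l(z)=1$. Define
$$Y=\widehat W_0+\sum_{j<m}\kappa_j\,(\widehat M_j+\widehat W_{j+1})-\kappa_m\Gamma .$$
At points that are not bare, $Y=\widehat W_m=\pm g_me_m$. At a query $z$, the oracle $\mathcal O$ says whether $z$ is bare and returns:

- (a) the pairs $(\nu,S)$ of the coefficients of $M_m$ that are active at $z$;
- (b) if $z$ is not bare, the sign $\omega'(p_m(z))$ plus fresh $\mathcal N(0,\frac1{100\Lambda})$ noise;
- (c) if $z$ is bare, the number $\kappa_m(z)$, and $Y(z)$ plus fresh $\mathcal N(0,R^{-1}I_2)$ noise.

A reply uses $O(1)$ mask coefficients and $O(1)$ phase vertices at each level.

**Lemma 7.** *The run of the algorithm on $f^*$ can be simulated with $N$ queries to $\mathcal O$, up to an event of probability $o(1)$.*

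*Proof.* **Step 1: $\mathcal O$ gives approximate gradients.** We claim that, for any algorithm making $N$ queries to $\mathcal O$, with probability $1-o(1)$ every reply yields an estimate of $\nabla f(z)$ with error at most $\eta=R^{-1/3}$.

A Gaussian is independent of the run until it is first used. So the probability that some Gaussian used in the run exceeds $10\sqrt\Lambda$ standard deviations is $O(Nme^{-50\Lambda})$.

For a mask vertex $v$ and a direction $\alpha$, only $O(R^4)$ coefficients matter. They are independent, centred and bounded by one (conditionally on the other layers when $j=m$). By Kolmogorov's inequality, their partial sums are all at most $R^3$ in absolute value, except with probability $O(R^{-2})$. Apply this to each vertex at the time it is first used.

Outside these exceptional events, the terms of $\nabla M_j(z)$ that involve $\nabla\chi_v$ are $O(\frac R{b_j}w_jR^3)=O(1/R)$. Thus $\nabla M_j=\widehat M_j+O(1/R)$ at $z$ for $j<m$. At the vertices $v$ of $M_m$ that are used at $z$, we have $|\Gamma(v)_\alpha|\le2g_{m-1}$ and $\Gamma(v)=\Gamma(z)+O(1/R)$. Hence $\nabla M_m=\widehat X-\Gamma+O(1/R)$ at $z$, where $\widehat X$ is the average of the estimates $X$. By (2),
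$$\nabla f(z)=Y(z)+\kappa_m(z)\widehat X(z)+O(m/R).$$
Part (a) determines $\widehat X(z)$. Rounding (b), or reading (c), gives $\kappa_m(z)$ exactly and $Y(z)$ to within $O(\sqrt{\Lambda/R})$. This proves the claim.

**Step 2: approximate gradients suffice.** The *stencil* of $z$ is the $5\times5$ block of $h\mathbb Z^2$ around the vertex nearest to $z$. We give the algorithm all differences between spline coefficients on the stencil. These determine $\nabla f^*$ in a neighbourhood of $z$. As in Step 1, we may ignore the clipping of the $G_v$.

At each query, the simulator calls $\mathcal O$. It then picks a function $q$ on the union of the stencils seen so far, whose difference quotients on each stencil are within $2\eta$ of the corresponding gradient estimate. If the estimates are accurate, then $f$ is one such function. The simulator takes the one of least norm, and stops if there is none. It replies with the differences of $q+hR^{-1/6}\mathbf G$ on the new stencil, where $\mathbf G$ is Gaussian and conditioned to reproduce all earlier replies. Given $f$ and the past, the true reply has the same description with $f$ in place of $q$.

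On each cluster of overlapping stencils, $q-f$ is within $O(N\eta h)$ of a constant. So replacing $f$ by $q$ has the same effect on the replies as shifting $\mathbf G$ by a vector of norm $O(N^{3/2}\eta R^{1/6})$. By Lemma 4 and Pinsker's inequality, the true and simulated replies can be coupled to agree except with probability $O(N^{3/2}R^{-1/6})$. The sum over $N$ queries is $o(1)$. ∎

From now on the algorithm queries $\mathcal O$.

**Seams.** A point lies on a *seam* if, for some $j\ge1$, it is within $2R^3b_j$ of the boundary of a level-$j$ cell. Fix $j$. Given the cells and their offsets, the variables $U_v+\theta_{Q(v)}$ are independent, and each is within total variation $1/R$ of $U_v$. The run can therefore be coupled, with error $O(N/R)$, to a run that is independent of the position of the level-$j$ cells. A fixed point lies on a seam of this level with probability $O(1/R)$.

So a seam is queried with probability $O(mN/R)=o(1)$. We end the run just before any such query, and assume from now on that there are none. A cell that contains a query then lies inside that query's cell at every lower level.

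**Discoveries.** For $j\ge1$, a level-$j$ cell is *discovered* if one of its queries falls in $Z_0\cup\dots\cup Z_j$, and the first to do so avoids $Z_0\cup\dots\cup Z_{j-1}$.

Regard $\mathbb R^2$ as the only cell of level $0$, with offset $a$. For a cell $Q$ of level $i\ge0$, let $N_Q$ be the number of queries in $Q$. Let $n_j(Q)$ be the number of discovered level-$j$ cells inside $Q$. Define the *cost*
$$I_Q=N_Q+\sum2^\nu+\sum_{j>i}\frac{n_j(Q)}{\sigma_{j-1}^2},$$
where the middle sum runs over the distinct observations returned at queries in $Q$. Write $I=I_{\mathbb R^2}$ and $n_j=n_j(\mathbb R^2)$. Over the cells of any one level, $\sum_QI_Q\le I$.

Fix a level-$i$ cell $Q$ with offset $\theta$, and let $\theta'$ be an independent copy of $\theta$. Primes mark objects built from $\theta'$. Condition on $\theta'$, on the seed of the algorithm, and on every non-Gaussian variable of the construction. Halt the run, without replying, at the first query in
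$$Q\cap(Z_0\cup\dots\cup Z_i\cup Z_i').$$
Let $P$ and $P'$ be the laws of the halted run under $\theta$ and $\theta'$.

**Lemma 8.** *If $i<m$, then $\mathrm{KL}(P\|P')=O(g_i^2)\,\mathbb E I_Q$. If $i=m$, then $\mathrm{KL}(P\|P')=O(\Lambda)\,\mathbb EN_Q$. The expectations refer to the full run under $\theta$, with the same conditioning.*

*Proof.* At every answered query, the cutoffs and the bareness of the point agree under $\theta$ and $\theta'$. The numerical replies are affine in the Gaussians, with the same linear part, so Lemma 4 applies. Replies outside $Q$ do not depend on $\theta$, because no query is on a seam. It remains to find a short shift of the Gaussians that reproduces the difference of the means inside $Q$.

If $i=m$, no answered query in $Q$ is bare, and only (b) changes. Shifting its noise costs $O(\Lambda)$ in squared norm per query.

Let $i<m$. For a bare answered query $z\in Q$, let $j(z)>i$ be the least index with $z\in Z_{j(z)}$. We claim that
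$$z\text{ lies in a discovered cell whose level is in }(i,\,j(z)].\tag{3}$$
Indeed, if the level-$j(z)$ cell of $z$ is not discovered, then it contains an earlier query $z'$ with $j(z')<j(z)$. By induction, $z'$ lies in a discovered cell of level in $(i,j(z')]$, and that cell contains $z$.

We now shift the masks one level at a time. Start from the residual $r_i=\widehat W_i-\widehat W_i'$. For $j=i,\dots,m-1$, consider the coefficients $(v,\alpha,k)$ of $\widehat M_j$ that are active somewhere in a level-$(j+1)$ cell inside $Q$ discovered in the halted run. Shift each of them by $r_j(v)_\alpha$. Let $r_{j+1}$ be $r_j$ minus the resulting change in $\widehat M_j$.

By induction, the entries of $r_j$ are bounded by $3g_i$ and are $O(g_i/b_j)$-Lipschitz. To see this, note that the vertices $v$ of $M_j$ used at $z$ are within $2b_j/R$ of $z$. Therefore
$$r_{j+1}(z)_\alpha=(1-\pi_\alpha(z))\,r_j(z)_\alpha+O(g_i/R),\tag{4}$$
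where $\pi_\alpha(z)\in[0,1]$ is the total weight of the shifted coefficients. Starting from $2g_i$, this gives the uniform bound. The Lipschitz bound follows because the weights are $O(1/w_j)$-Lipschitz and $w_j=R^4b_{j+1}$.

A level-$(j+1)$ cell has side $w_j$, so it causes $O(1)$ shifts. In standard units, all the mask shifts together have squared norm
$$O(g_i^2)\sum_{j>i}n_j(Q)/\sigma_{j-1}^2 .$$
They do not affect replies outside $Q$, again because no query is on a seam. We absorb what is left into the noise of the replies.

In (a), the remaining difference is $r_m(v)_\alpha/(2g_{m-1})=O(g_i)$. It costs $O(2^\nu g_i^2)$ for each distinct observation.

Part (b) does not change.

In (c), put $j=j(z)$. Since $\kappa_l(z)=1$ for $l<j$, the remaining difference at $z$ is
$$(1-\kappa_m)r_j-\sum_{l=j}^{m-1}(\kappa_l-\kappa_m)(r_l-r_{l+1}).$$
At the step that treats the cell given by (3), we have $\pi_\alpha(z)=1$. So (4) gives $r_l(z)=O(mg_i/R)$ for all $l\ge j$. The cost is thus $O(R\cdot m^4g_i^2/R^2)=O(g_i^2)$ per query.

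The total squared norm is $O(g_i^2I_Q)$. ∎

The next lemma shows that discoveries add little to the cost.

**Lemma 9.** *If $C_3$ is large enough, then $\mathbb EI\le50N$.*

*Proof.* Let $Q$ have level $i\ge1$. Let $\mathcal E$ be the event that the run is halted by a query in $Z_i$. If $Q$ is discovered, then either $\mathcal E$ occurs or some query lies in $Q\cap Z_i'$.

A fixed point of $Q$ off the seams lies in $Z_i$ with probability $O(m/R)$ over $\theta$. The full run under either offset is independent of the other offset. Apply (1) with $e^\lambda=\sqrt R$ and average over the offsets:
$$\mathbb P(Q\text{ is discovered})\le\frac{2\,\mathbb E\,\mathrm{KL}(P\|P')}{\log R}+O\Big(\frac m{\sqrt R}\Big)\mathbb EN_Q .$$
Sum over the cells, remove the conditioning, and use Lemma 8. Since $m/\sqrt R\le\varepsilon^2/\log R$, we obtain
$$\mathbb En_i=O\Big(\frac{g_i^2}{\log R}\Big)\mathbb EI\quad(i<m),\qquad \mathbb En_m=O\Big(\frac\Lambda{\log R}\Big)\mathbb EI .$$

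Each query uses at most 16 new observations, and each has $\mathbb E2^\nu=3/2$ when it is first used. Also $\sigma_{i-1}^{-2}=O(\Lambda/g_i^2)$, $g_m=\Omega(1)$ and $m\le\Lambda$. Hence
$$\mathbb EI\le25N+O\Big(\frac{\Lambda^2}{\log R}\Big)\mathbb EI .$$
The implied constant does not depend on $C_3$, so we can make the last coefficient at most $1/2$. Since $n_i\le N$, the expectation $\mathbb EI$ is finite, and the lemma follows. ∎

*Proof of Theorem 1.* Take $i=0$, so that the two offsets are $a$ and $a'$. Let $\mathcal E$ be the event that either the run is halted by a query in $Z_0$, or it finishes with an output $z$ satisfying $|z_1-a|\le2\delta$. By Lemmas 6 and 7 and the bound on seams, the algorithm succeeds with probability at most
$$\mathbb EP(\mathcal E)+\mathbb P(\text{some query lies in }Z_0')+o(1).$$

The full run under $a'$ is independent of $a$, which has density $4\varepsilon$. Therefore
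$$\mathbb EP'(\mathcal E)=O(\delta\varepsilon+Nmb_0\varepsilon)=O(e^{-T}).$$
By symmetry, the same bound holds for the probability of querying $Z_0'$ under $a$. Lemmas 8 and 9 give $\mathbb E\,\mathrm{KL}(P\|P')=O(\varepsilon^2N)$. By (1) with $\lambda=T/2$, the success probability is at most
$$O(\varepsilon^2N/T)+O(e^{-T/2})+o(1).$$
This is less than $1/2$ when $c$ is small and $C$ is large. So the algorithm succeeds with probability less than $1/2$ on some realization of $f^*$. ∎

### A.3 Proof of Corollary 2

For the first claim, choose $\delta$ so that $T=\frac12\log\beta$. We have $\log^3(T/\varepsilon^2)=O(\log^3T+\log^3\frac1\varepsilon)$. So the hypothesis of Theorem 1 holds when the constant in the corollary is large enough. Every $\varepsilon$-stationary point is $(\delta,\varepsilon)$-near-stationary, and the claim follows.

For the second claim, restrict to $\mathcal F_\beta$ with $\beta=\varepsilon/\delta$. A $(\delta,\varepsilon)$-Goldstein stationary point then has gradient norm at most $2\varepsilon$. Apply the first claim with $3\varepsilon$ in place of $\varepsilon$. ∎

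### A.4 Proof of Theorem 3

**Correctness.** Assume that every estimate in step 2 is accurate. We show by induction that
$$f(y)>f(x_t)-\varepsilon_t\|y-x_t\|\qquad\text{for all }y\in\partial D_t.\tag{5}$$
For $t=0$ this follows from the bound on the gap.

In both cases of step 3, we have $f(x_{t+1})\le f(x_t)-\varepsilon_t\|x_{t+1}-x_t\|$. By the triangle inequality, (5) persists on the old part of the boundary.

Now let $y$ lie on the new side, so that $\|y-x_{t+1}\|\ge r/6$. If $y\notin E'$, then
$$f(y)>f(x_t)-\varepsilon_t\|y-x_t\|-2\gamma r\ge f(x_{t+1})-(\varepsilon_t+12\gamma)\|y-x_{t+1}\| .$$
If $y\in E'$, then $F(y)\ge F(x_{t+1})$, and so $f(y)\ge f(x_{t+1})-12\gamma\|y-x_{t+1}\|$. This proves (5).

By (5), the function $f+\varepsilon_J\|\cdot-x_J\|$ attains its minimum over $D_J$ at an interior point. At that point $\|\nabla f\|\le\varepsilon_J<\varepsilon$. Every two steps shrink the square by a factor $2/3$, so $D_J$ has diameter at most $\delta$. Thus $x_J$ is $(\delta,\varepsilon)$-near-stationary.

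**Cost of step 2.** Take a polygonal path of length at most $4r$ that starts at $x_t$ and traverses both segments. Divide it into $n\ge8/\gamma$ pieces of equal length. It suffices to estimate $f-f(x_t)$ to within $\gamma r/2$ at the division points, since linear interpolation adds an error of at most $4r/n$. With function values, this takes $O(1/\gamma)$ queries.

With gradients, estimate the increment on each piece by its length times the tangential derivative at one uniformly random point. The errors are independent, centred and at most $8r/n$ in absolute value. By Hoeffding's maximal inequality, some partial sum exceeds $\gamma r/2$ in absolute value with probability at most $2e^{-n\gamma^2/512}$. This is at most $\frac1{2J}$ for some $n=O(\gamma^{-2}\log J)$.

There are $J=O(T)$ steps and $\gamma=\Theta(\varepsilon/T)$, which gives both query bounds. ∎
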